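# Local Minima and Training Time of PQC-induced Function Classes with Constant Frequency Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a parameterized quantum circuit (PQC) means finding parameters of nearly minimal loss. Barthe et al. [BRGD25] learn circuits with $\log n$ parameters and constant frequency width in quantum polynomial time without finding any parameters, and they asked whether a more direct algorithm exists. Santolla [San26] showed that enumerating a cover is too slow. The cost of finding parameters by other means remained open.

We show that one quantity, $N=\frac p2\log_2(p\ell)$, governs the training of $p$ parameters of constant frequency width to accuracy $2^{-\ell}$, for $\log^5p\le\ell\le p$. After $2^{O(p)}$ circuit runs, every such circuit can be trained globally in classical time $2^{(1+o(1))N}$ or quantum time $2^{(1/2+o(1))N}$. The largest possible number of local minima of depth $2^{-\ell}$ is $2^{(1+o(1))N}$. Conversely, satisfiability with $(1-o(1))N$ variables and polynomially many clauses of arbitrary width reduces, in randomized time $2^{o(N)}$, to training Santolla's one-qubit circuit.

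These results are unconditional. They show that the exponents of our algorithms are optimal unless exhaustive search, respectively Grover search, can be beaten exponentially for general CNF formulas. A polynomial-time learner that outputs parameters for the classes of Barthe et al. would decide such formulas on $\nu$ variables in quantum time $2^{O(\nu/\log\nu)}$.

## Contents

1. Introduction
2. Preliminaries
3. A One-Qubit Construction of Hard Losses
4. An Upper Bound for Circuits of Constant Frequency Width
5. Proof of the Main Theorem
6. Conclusion

## 1 Introduction

### 1.1 Background

A PQC defines one function $f_\alpha$ for each value of its parameter vector $\alpha$. In the PAC framework [Val84], a learner for this concept class is *proper* if it outputs a parameter vector, and *improper* if it may output another kind of predictor. Variational quantum algorithms aim at proper learning. The two tasks can have very different computational costs [PV88].

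Barthe et al. [BRGD25] considered circuits with $p=\log n$ parameters, each used a constant number of times. Such a circuit has polynomially many Fourier coefficients in $\alpha$, and regression on them gives an efficient improper learner. They conjectured that these classes have polynomial effective size and admit a more direct learning algorithm. The underlying question is how hard it is to find good parameters.

### 1.2 Established bounds for PQC-induced Concept Classes

Caro et al. [CHC⁺22] bounded the covering numbers of PQCs from above. Santolla [San26] proved a lower bound of $n^{\Omega(\log\log n)}$ for a one-qubit class, the signed-probe family. At accuracy $1/n$, the same volume argument gives $n^{\Omega(\log n)}$. This excludes efficient enumeration of a cover, but places no restriction on an algorithm that uses the data to guide its search.

Training is NP-hard [BK21], even if only a local minimum is required [KMSV26]. With bounded frequencies, these reductions store one bit per parameter, so they are compatible with polynomial time at $p=\log n$. Senge [Sen26, §10.30.15] reports a reduction from Clique for logarithmically many parameters, without a constant bound on the frequency width.

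On the algorithmic side, grid search to accuracy $\varepsilon$ takes time $(p/\varepsilon)^{O(p)}$. Sakos et al. [SVKL26] give an approximation scheme for constant $p$. Real algebraic geometry [BPR06] gives time $p^{O(p)}$ for $\varepsilon\ge2^{-p}$. You and Wu [YW21] constructed losses with about $2^p$ spurious local minima and proved an upper bound of $O(p)^p$ for nondegenerate losses.

Our main theorem gives matching exponents and their dependence on the accuracy. An *$\varepsilon$-well* is a basin that cannot be left without climbing $\varepsilon$ above its bottom (Definition 5). Logarithms are binary.

**Theorem 1 (Training time and local minima).** *Fix a frequency width $M$. Let $p$ be sufficiently large, let $\ell$ be an integer with $\log p\le\ell\le p$, and put*
$$\varepsilon=2^{-\ell},\qquad N=\frac p2\log(p\ell).$$

*(a) Every PQC with $p$ parameters and frequency width $M$ can be $\varepsilon$-trained on every data distribution. The algorithm uses $2^{O(p)}$ examples and circuit runs, followed by classical time $2^{N+O(p\log\log p)}$ or quantum time $2^{N/2+O(p\log\log p)}$.*

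*(b) The loss of such a circuit has at most $2^{N+O(p\log\log p)}$ disjoint $\varepsilon$-wells. If $\ell\ge\log^5p$, some loss of the signed-probe family has $2^{N-O(p\log\log p)}$ disjoint $\varepsilon$-wells that contain no $\varepsilon$-optimal point.*

*(c) Let $\ell\ge\log^5p$, and let $C$ be a suitable absolute constant. Consider CNF formulas with at most $N-Cp\log\log p$ variables and at most $p^{\log p}$ clauses of arbitrary width. Their satisfiability can be decided in randomized time $2^{O(p)}$ with an oracle that $\varepsilon$-trains the signed-probe family with $p$ parameters. If the clauses have width at most $\log^3p$, the same holds for maximizing the number of satisfied clauses.*

Thus $2^N$ equals $p^{(1/2+o(1))p}$ at quasi-polynomial accuracy and grows to $p^p$ at accuracy $2^{-p}$. The reduction also applies to noiseless labels, for the class $\mathcal C_n$ of Definition 7. This class is improperly learnable in quantum polynomial time by [BRGD25].

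**Corollary 2 (Proper learning with $\log n$ parameters).** *The class $\mathcal C_n$ is properly learnable to mean squared error $1/n$, under every input distribution, in quantum time $n^{(1/2+o(1))\log\log n}$.*

*If such a learner runs in time $n^{c\log\log n}$ on noiseless labels, then CNF formulas with $\nu$ variables and $\nu^{O(1)}$ clauses can be decided in quantum time $2^{(c+o(1))\nu}$. If it runs in polynomial time, they can be decided in quantum time $2^{O(\nu/\log\nu)}$.*

We do not assume the Exponential Time Hypothesis or its strong form. Both concern clauses of bounded width, and refutations were announced in 2026; see [MBD⁺26]. For polynomially many clauses of arbitrary width, we know of no algorithm with classical time $2^{(1-\eta)\nu}$ or quantum time $2^{(1/2-\eta)\nu}$ for a fixed $\eta>0$. The optimality of our running times is conditional on there being none.

Section 2 fixes the definitions. Section 3 stores about $\frac12\log(p\ell)$ bits in each parameter of the signed probe. Section 4 builds a random list of about $2^N$ points that is likely to meet any given well. Section 5 deduces the results above.

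## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm on $\mathbb C^p$ and for the induced matrix norm. We put $\mathrm e(t)=e^{2\pi it}$, and $|t|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$. Implied constants may depend on $M$.

### 2.1 Circuits, Losses and Wells

A PQC $U_\alpha(x)$ and an observable $O$ with spectrum in $[-1,1]$ induce the function $f_\alpha(x)=\langle\psi_0|U_\alpha(x)^\dagger OU_\alpha(x)|\psi_0\rangle$. A *run* at $\alpha\in\mathbb R^p$ and $x$ returns one measurement outcome of $O$.

**Definition 3 (Frequency width).** *A function of $\alpha\in\mathbb R^p$ has width $M$ if it is a linear combination of the functions $e^{i\pi\omega\cdot\alpha}$ with $\omega\in\{-M,\dots,M\}^p$. A PQC has frequency width $M$ if $\alpha\mapsto f_\alpha(x)$ has width $M$ for every $x$.*

This holds when each $\alpha_j$ enters through at most $M$ Pauli rotations $e^{-i\pi\alpha_jP/2}$.

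**Definition 4 (Training).** *A distribution of examples $(x,y)$ with $|y|\le1$ defines the loss*
$$L(\alpha)=\mathbf E\big[(f_\alpha(x)-y)^2\big].$$
*A point $\alpha\in[0,1]^p$ is $\varepsilon$-optimal if $L(\alpha)\le\min_{[0,1]^p}L+\varepsilon$. To $\varepsilon$-train is to output such a point with probability at least $2/3$.*

Our algorithm only samples from the distribution. Our reduction supplies it as an explicit weighted list.

**Definition 5 (Well).** *An $\varepsilon$-well of $L$ is a connected component $U$ of a set $\{\alpha\in[0,1]^p:L(\alpha)<t\}$ such that $\min_UL\le t-\varepsilon$.*

Every well is relatively open in the cube and contains a local minimum. The whole cube is a well.

### 2.2 Two Concept Classes

**Definition 6 (Signed-probe family [San26]).** *For $\alpha\in[0,1]^p$, $s\in\{\pm1\}^p$ and $b\in\{0,1\}$, let*
$$f_\alpha(s,b)=\cos\Big(\frac{\pi b}2+\pi s\cdot\alpha\Big).$$

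This family has frequency width $1$. It is realized on one qubit by the rotations $R_Z(\pi\alpha_j)$, with $X$ gates selecting their signs.

**Definition 7 (The class $\mathcal C_n$).** *Let $n=2^p$. An input $x\in\{0,1\}^n$ describes circuits $V_0,\dots,V_p$ over a fixed universal gate set. The class $\mathcal C_n$ is induced by*
$$V_pR_Z(\pi\alpha_p)V_{p-1}\cdots V_1R_Z(\pi\alpha_1)V_0,\qquad\alpha\in[0,1]^p.$$
*The initial state is $|0\cdots0\rangle$. The rotations and the observable $Z$ act on the first qubit.*

Up to the scaling of the angles, this is an instance of [BRGD25, Definition 3]. Our reduction allows the learner to output any real angles, so the scaling is immaterial.

### 2.3 Standard Tools

*Bernstein's inequality.* If $f$ has width $2M$ and $|f|\le1$ on $\mathbb R^p$, then $|\partial^\kappa f|\le W^{|\kappa|}$ on $\mathbb R^p$ for every multi-index $\kappa$, where $W=2\pi M$. We call a real function of this kind *normalized*.

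*Bézout's inequality.* A system of $p$ polynomials of degrees $d_1,\dots,d_p$ has at most $d_1\cdots d_p$ isolated zeros in $\mathbb C^p$.

*Variable-time search* [AKV23]. Suppose that item $i$ of $S$ items can be checked in an unknown time $t_i$, and that a bound $T\ge\sum_it_i^2$ is given. A quantum algorithm finds a marked item, if one exists, with probability at least $2/3$ and total checking time $O(\sqrt T\log S)$. The algorithm consists of nested amplitude amplifications.

## 3 A One-Qubit Construction of Hard Losses

In this section $\log^5p\le\ell\le p$. Put
$$k=\lceil\log^3p\rceil,\quad g=\max\Big\{1,\Big\lfloor\frac{\ell}{\log^{40}p}\Big\rfloor\Big\},\quad K=\Big\lfloor\frac{\sqrt{p/g}}{\log^{20}p}\Big\rfloor,\quad R=Kg.$$
Let $h=\lfloor p(1-1/\log p)/g\rfloor$ and $V=[h]\times[g]$. We call the sets $\{i\}\times[g]$ *rows*. Then $K\ge1$ and $\sqrt{p\ell}/(4\log^{40}p)\le R\le p$, and
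$$|V|\lfloor\log R\rfloor\ge N-O(p\log\log p),\qquad kg\log p=o(\ell).\tag{1}$$

Each $v\in V$ will be a parameter that stores an element of $\mathbb Z_R$. Reading it seems to require frequency $R$. Section 3.1 saves a factor $g$, at a cost in accuracy. Section 3.2 saves the remaining factor $K$, at the cost of $o(p)$ additional parameters.

A frequency $\omega\in\mathbb Z^V$ is *simple* if it is supported on at most $k$ rows and $\|\omega\|\le kK$. In particular, $\sum_v|\omega_v|\le p^2$.

### 3.1 Elementary Identities

Call $a\in\mathbb Z_R^V$ *admissible* if the entries in each row are distinct modulo $g$. The admissible vectors form a fraction
$$(g!/g^g)^h\ge e^{-p}\tag{2}$$
of $\mathbb Z_R^V$. For $w\in\mathbb R^V$, write $y_v=\mathrm e(Kw_v)$. If $w=a/R$ with $a$ admissible, then each row of $y$ lists the $g$-th roots of unity.

**Lemma 8.** *Let $v\in V$ and $\chi:\mathbb Z_R\to\{0,1\}$. There is a sum of at most $K2^g$ terms $c\,\mathrm e(\omega\cdot w)$ that equals $\chi(a_v)$ at $w=a/R$ for every admissible $a$. In each term $|c|\le1$, $\|\omega\|\le K$, and $\omega$ is supported on the row of $v$.*

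*Proof.* Let $v'$ range over the other elements of that row. At an admissible point,
$$\prod_{v'}(1-Ty_{v'})=\frac{1-T^g}{1-Ty_v}=\sum_{t=0}^{g-1}y_v^tT^t.$$
Hence, for $t<g$, the power $y_v^t$ is $(-1)^t$ times the sum of all products of $t$ distinct $y_{v'}$.

Fourier inversion gives $\chi(a_v)=\sum_{t=0}^{R-1}\hat\chi(t)\,\mathrm e(tw_v)$ with $|\hat\chi(t)|\le1$. Write $t=t_0+Kt_1$ with $0\le t_0<K$ and $0\le t_1<g$. Then $\mathrm e(tw_v)=\mathrm e(t_0w_v)y_v^{t_1}$. Substituting the expression for $y_v^{t_1}$ gives $K2^{g-1}$ terms of the required form. □

Admissibility will be enforced by the penalty
$$\Pi(w)=\sum_{i=1}^h\ \sum_{\zeta^g=1}\ \prod_{j=1}^g|\zeta-y_{(i,j)}|^2.$$
It vanishes at admissible points. It expands into at most $p4^g$ terms with simple frequencies and coefficients of modulus $1$.

**Lemma 9.** *If $0<\xi<1$ and $\Pi(w)\le\xi^2g^{-2g}$, then some admissible $a$ satisfies $|w_v-a_v/R|_{\mathbb T}\le\xi$ for all $v$.*

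*Proof.* Fix a row. For each root $\zeta$ we have $\prod_v|\zeta-y_v|\le\xi g^{-g}$, so some $y_v$ lies within $1/g$ of $\zeta$. Distinct roots are at least $4/g$ apart. We therefore obtain a bijection between the roots and the entries of the row.

In the product for $\zeta$, the other $g-1$ factors are at least $1/g$. So the matched entry satisfies $|\zeta-y_v|\le\xi$. Writing $\zeta=\mathrm e(t/g)$, we get $|Kw_v-t/g|_{\mathbb T}\le\xi$. Thus $w_v$ is within $\xi$ of a number $a_v/R$ with $a_v\equiv t\pmod g$. □

### 3.2 The Check Vectors

The next lemma uses lines in an affine plane as disjoint recovery sets, as in codes for private information retrieval [FVY15]. Several coordinates are handled at once by hashing modulo small primes, as in [FKS84]. We regard $V$ as a subset of $[p]$ and extend vectors on $V$ by zeros.

**Lemma 10.** *There is a set $\mathcal H\subseteq\{0,1\}^p$ of at most $p$ check vectors with the following properties.*

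*(i) Every $w\in[0,1)^V$ extends to some $\alpha\in[0,1]^p$ such that $\sum_j\alpha_j\in2\mathbb Z$ and $c\cdot\alpha\in\mathbb Z$ for all $c\in\mathcal H$.*

*(ii) For every simple $\omega$ there is $u(\omega)\in\{0,1\}^p$ such that $u(\omega)-\omega$ is a signed sum of distinct check vectors.*

*Both $\mathcal H$ and $u(\omega)$ are computable in polynomial time.*

*Proof.* Let $\mathcal P$ consist of the first $\lceil k^2\log p\rceil$ primes. Their sum is at most $\log^{15}p$. A *block* is a triple $\beta=(r,t,j)$ with $r\in\mathcal P$, $t\in\mathbb Z_r$ and $j\in[g]$. Its point set is
$$V_\beta=\{(i,j)\in V:i\equiv t\bmod r\}.$$
Choose a prime $q$ between $\sqrt{p/g}$ and $2\sqrt{p/g}$. Then $kK<q$, and each $V_\beta$ can be identified with a subset of its own copy of $\mathbb F_q^2$.

For each line $\lambda$ of this plane with slope in $\{1,\dots,kK\}$, introduce a new coordinate. Let $c_\lambda$ be the indicator vector of that coordinate together with $\lambda\cap V_\beta$. Introduce one more coordinate for $\beta$ itself. Let $c_\beta$ be the indicator vector of $V_\beta$ together with all the new coordinates of this block. The vectors $c_\lambda$ and $c_\beta$ form $\mathcal H$.

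The number of new coordinates equals $|\mathcal H|$, and it is at most
$$g\,(kKq+1)\log^{15}p=O(p/\log^2p).$$
So they fit into $[p]\setminus V$ with at least two coordinates unused.

For (i), choose the coordinate of each line to satisfy its check. Then do the same for each block. Finally, use two unused coordinates to make the total sum an even integer.

For (ii), consider the at most $k$ row indices in the support of $\omega$. The product of their pairwise differences has absolute value less than $p^{k^2}$, so some $r\in\mathcal P$ does not divide it. For this $r$, the elements of the support lie in different blocks, and these blocks use disjoint sets of coordinates.

Let $v$ be in the support, let $\beta$ be its block, and put $t=|\omega_v|$. The lines $\lambda_1,\dots,\lambda_t$ through $v$ with slopes $1,\dots,t$ meet only at $v$. Hence
$$z=c_{\lambda_1}+\dots+c_{\lambda_t}-te_v$$
is a $0/1$ vector, and so is $c_\beta-z$. Put $u_v=z$ if $\omega_v<0$, and $u_v=c_\beta-z$ if $\omega_v>0$. In both cases $u_v-\omega_ve_v$ is a signed sum of distinct checks of $\beta$. Take $u(\omega)=\sum_vu_v$. □

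### 3.3 The Construction

**Theorem 11 (Embedding into the signed-probe family).** *Let $1\le m\le p^{\log p}$. Let $Q:\mathbb Z_R^V\to\mathbb Z$ be given as a sum of $m$ products, each of at most $k$ factors $\chi(a_v)$ with values in $\{0,1\}$. There are a distribution on $2^{o(\ell)}$ signed-probe examples and numbers $\tau$ and $1\le\Gamma\le2^{o(\ell)}$ such that $\Psi=\Gamma(L-\tau)$ has the following properties.*

*(i) For every admissible $a$, some $\alpha\in[0,1]^p$ extending $a/R$ satisfies $\Psi(\alpha)=Q(a)$.*

*(ii) If $\alpha\in\mathbb R^p$ and $\Psi(\alpha)\le m+1$, then some admissible $a$ satisfies $|\alpha_v-a_v/R|_{\mathbb T}\le1/(4R)$ for all $v\in V$, and $Q(a)\le\Psi(\alpha)+\frac12$.*

*The distribution, $\tau$ and $\Gamma$ can be computed to $O(p)$ bits in time $2^{o(p)}$.*

*Proof.* Put $A_0=m(K2^g)^k$. By Lemma 8, there is a trigonometric polynomial $\Phi$ with $\Phi(a/R)=Q(a)$ for admissible $a$. It is a sum of at most $A_0$ terms with simple frequencies and coefficients of modulus at most $1$. Set
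$$\xi_1=\frac1{100p^2A_0},\qquad Z_1=\frac{4A_0g^{2g}}{\xi_1^2},\qquad A_1=Z_1p4^g+A_0,$$
$$\xi_2=\frac1{100pA_1},\qquad Z_2=\frac{A_1}{\xi_2^2}.$$
Write $Z_1\Pi+\Phi=\sum_\omega\Theta_\omega\,\mathrm e(\omega\cdot w)$, so that $\sum_\omega|\Theta_\omega|\le A_1$. With $\phi=-\frac12\sum_j\alpha_j$, define
$$\Psi(\alpha)=Z_2\sum_{c\in\mathcal H\cup\{0\}}\big(1-\cos2\pi(\phi+c\cdot\alpha)\big)+\operatorname{Re}\sum_\omega\Theta_\omega\,\mathrm e\big(\phi+u(\omega)\cdot\alpha\big).$$

For (i), extend $a/R$ by Lemma 10(i). The first sum vanishes. By Lemma 10(ii), the second equals $Z_1\Pi(a/R)+\Phi(a/R)=Q(a)$.

For (ii), let $w=\alpha|_V$. The first part of $\Psi$ is at most $m+1+A_1\le3A_1$. Since $1-\cos2\pi t\ge8|t|_{\mathbb T}^2$, we obtain $|\phi|_{\mathbb T}\le\xi_2$ and $|c\cdot\alpha|_{\mathbb T}\le2\xi_2$ for all $c\in\mathcal H$. Lemma 10(ii) gives
$$|\phi+u(\omega)\cdot\alpha-\omega\cdot w|_{\mathbb T}\le3p\xi_2.$$
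Consequently,
$$Z_1\Pi(w)+\operatorname{Re}\Phi(w)\le\Psi(\alpha)+6\pi pA_1\xi_2\le\Psi(\alpha)+\tfrac14.$$
In particular $Z_1\Pi(w)\le4A_0$. Lemma 9 gives an admissible $a$ with $|w_v-a_v/R|_{\mathbb T}\le\xi_1\le1/(4R)$. Then $|\Phi(w)-Q(a)|\le2\pi p^2A_0\xi_1\le\frac14$. Since $\Pi\ge0$, this proves (ii).

It remains to realize $\Psi$ through a loss. For $u\in\{0,1\}^p$ we have $\mathrm e(\phi+u\cdot\alpha)=e^{i\pi s\cdot\alpha}$, where $s=2u-\mathbf1\in\{\pm1\}^p$. Therefore
$$\Psi(\alpha)=Z_2(|\mathcal H|+1)-\sum_i\gamma_i\cos(\pi s_i\cdot\alpha-\vartheta_i)$$
for some sign vectors $s_i$, phases $\vartheta_i$ and weights $\gamma_i>0$. Let $\Gamma=\sum_i\gamma_i$. Both $\Gamma$ and the number of terms are $p^{O(kg)}$, which is $2^{o(\ell)}$ by (1).

Draw $i$ with probability $\gamma_i/\Gamma$, draw $b$ uniformly, and label $(s_i,b)$ by $\cos(\pi b/2+\vartheta_i)$. Averaging over $b$, as in [San26, Lemma 9], gives
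$$L(\alpha)=\sum_i\frac{\gamma_i}{2\Gamma}\big|e^{i\pi s_i\cdot\alpha}-e^{i\vartheta_i}\big|^2=1-\sum_i\frac{\gamma_i}\Gamma\cos(\pi s_i\cdot\alpha-\vartheta_i).\tag{3}$$
So $\Psi=\Gamma(L-\tau)$ with $\tau=1-Z_2(|\mathcal H|+1)/\Gamma$. All the expansions are explicit and have $2^{o(p)}$ terms. □

## 4 An Upper Bound for Circuits of Constant Frequency Width

In this section $L$ is any normalized function, $\log p\le\ell\le2p$ and $\varepsilon=2^{-\ell}$. Auxiliary notation is independent of Section 3.

We cut the cube into about $(p/\ell)^{p/2}$ boxes. In each box we replace the equation for a critical point by a polynomial system of degree about $\ell$. That system has about $\ell^p$ zeros, and we compute them at a small average cost per zero. The product of the two counts is $2^N$.

### 4.1 A Nondegenerate Minimizer

The first lemma is a continuous form of the isolation argument of [MVV87].

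**Lemma 12.** *Let $U$ be an $\varepsilon$-well, and let $\beta$ be uniform in $[0,\varepsilon/(4p)]^p$. Let $\alpha^*$ minimize $L(\alpha)-\beta\cdot\alpha$ on $\overline U$. Then $\alpha^*\in U$ and $L(\alpha^*)\le\min_UL+\varepsilon/4$. With probability at least $0.99$,*
$$v^{\mathsf T}\nabla^2L(\alpha^*)\,v\ge\frac{\varepsilon}{400p^2}\|v\|_2^2$$
*for every real $v$ supported on $I=\{j:0<\alpha_j^*<1\}$.*

*Proof.* On the cube we have $0\le\beta\cdot\alpha\le\varepsilon/4$, which gives the bound on $L(\alpha^*)$. On $\overline U\setminus U$, the function $L$ equals the level that defines $U$. Hence $\alpha^*\in U$.

The function $\psi(\beta)=\max_{\overline U}(\beta\cdot\alpha-L(\alpha))$ is convex on $\mathbb R^p$, with slopes in $[0,1]$ along each coordinate. Put
$$\Delta_j=\liminf_{m\to\infty}m^2\big(\psi(\beta+e_j/m)+\psi(\beta-e_j/m)-2\psi(\beta)\big).$$
Each of these difference quotients is nonnegative. Its integral over any interval of $\beta_j$ telescopes and is at most $1$. Fatou's lemma gives $\mathbf E\Delta_j\le4p/\varepsilon$. So $\sum_j\Delta_j\le400p^2/\varepsilon$ with probability at least $0.99$.

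Let $v$ be supported on $I$, let $s\in\mathbb R$, and write $q=v^{\mathsf T}\nabla^2L(\alpha^*)v$. For large $m$, the points $\alpha^*\pm sv/m$ lie in $U$. Using them to bound $\psi(\beta\pm e_j/m)$ from below gives
$$\Delta_j\ge2sv_j-s^2q.$$
This holds for every $s$, so $q\ge0$ and $v_j^2\le\Delta_jq$. Summing over $j$ proves the claim. □

### 4.2 Taylor Expansion at a Random Centre

Lerch et al. [LPR⁺24] use Taylor expansions as average-case surrogates on patches of width about $p^{-1/2}$. We need wider patches, exponentially small error, and uniformity on a complex neighbourhood.

**Lemma 13.** *Let $f$ be normalized, let $\alpha\in\mathbb R^p$, and let $\delta$ be uniform in $[-\sigma,\sigma]^p$. Let $P$ be the Taylor polynomial of $f$ of total degree $D$ at $\alpha+\delta$. Then*
$$\mathbf E\sup_{u\in\mathbb C^p,\ \|u\|\le1/(Wp)}|f(\alpha+u)-P(\alpha+u)|\le2^{-D}e^{2+9W^2\sigma^2p}.$$

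*Proof.* For $\zeta\in\mathbb C$ we have
$$|f(\alpha+\zeta\delta)|^2=f(\alpha+\zeta\delta)f(\alpha+\bar\zeta\delta).$$
By the Leibniz rule, the $\kappa$-th derivative of the right side at $\delta=0$ has modulus at most $(2|\zeta|W)^{|\kappa|}$. Expand in $\delta$ and take expectations. Only multi-indices with all entries even survive, so
$$\mathbf E|f(\alpha+\zeta\delta)|^2\le\cosh(2|\zeta|W\sigma)^p\le e^{2|\zeta|^2W^2\sigma^2p}.$$
The same bound applies to each normalized function $\partial^\kappa f/W^{|\kappa|}$. Expanding in $v$ and using the Cauchy–Schwarz inequality gives
$$\mathbf E\sup_{\|v\|\le2/(Wp)}|f(\alpha+\zeta\delta+v)|\le\sum_\kappa\frac{(2/p)^{|\kappa|}}{\kappa!}\,e^{|\zeta|^2W^2\sigma^2p}=e^{2+|\zeta|^2W^2\sigma^2p}.\tag{4}$$

Let $\varphi(t)=f(\alpha+(1-t)\delta+tu)$. Its Taylor polynomial of degree $D$ at $0$ takes the value $P(\alpha+u)$ at $t=1$. By Cauchy's formula,
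$$f(\alpha+u)-P(\alpha+u)=\frac1{2\pi i}\oint_{|t|=2}\frac{\varphi(t)\,dt}{t^{D+1}(t-1)}.$$
The modulus is at most $2^{-D}$ times the mean of $|\varphi|$ on the circle. Apply (4) with $\zeta=1-t$, for which $|\zeta|\le3$. □

### 4.3 Following All Zeros

We use homotopy continuation with steps controlled by a condition number, following Shub and Smale, Beltrán and Pardo, and Bürgisser and Cucker; see [BS12, BC11]. Adding a leading term of high degree is a standard device [BPR06]. We prove the version we need, including a moment bound of order close to four for the quantum algorithm.

Let $d\ge2$ and $0<r\le1/(20p)$. Let $F:\mathbb C^p\to\mathbb C^p$ be a polynomial map of degree less than $d$. Assume that the absolute values of the coefficients of each component sum to at most $1/4$.

Put $\mathcal Q=\{x+iy:0\le x,y\le r\}$. Choose the entries of a matrix $A$ uniformly in $\mathcal Q$ and those of a vector $b$ uniformly in $r+\mathcal Q$, all independently. For $t\in[0,1]$, define
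$$H(t,z)_i=z_i^d+t\,(F(z)+Az)_i-b_i,\qquad J=\partial_zH.$$
The lower-order coefficients of each component have total modulus at most $1/2$. By considering a largest coordinate, we see that every zero satisfies $\|z\|<1$.

At a nonsingular zero, put $\mu=\max\{1,\|J^{-1}\|\}$. Let $\theta=4-1/p$ and
$$\mathcal I=\int_0^1\sum_z\mu(t,z)^\theta\,dt,$$
where $z$ ranges over the nonsingular zeros of $H(t,\cdot)$.

**Lemma 14.** $\mathbf E\,\mathcal I\le p^{O(1)}r^{-6}d^p$.

*Proof.* Fix $t$. There are at most $d^p$ nonsingular zeros.

Suppose that $t\le r/2$. At a zero, $|z_i|^{d-1}\ge|z_i|^d\ge3r/4$, while $\|t(F'+A)\|\le dr/4$. Hence $\|Jv\|\ge(dr/2)\|v\|$ for all $v$, and $\mu\le1/r$.

Now suppose that $t\ge r/2$. Since $\mu^\theta\le1+p^4\sum_{i,j}|(J^{-1})_{ji}|^\theta$, it suffices to treat one entry. Write $(J^{-1})_{ji}=C_{ij}/\det J$, where $C_{ij}$ is a cofactor. Write $H(t,z)=Y(z)-b$. The real Jacobian of $Y$ is $|\det J|^2$, so the area formula gives
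$$\mathbf E_b\sum_z|(J^{-1})_{ji}|^\theta=r^{-2p}\int_{Y(z)\in(r+\mathcal Q)^p}|C_{ij}|^\theta\,|\det J|^{2-\theta}\,dz.$$
Points with $\det J=0$ or $C_{ij}=0$ are omitted. Enlarge the domain to
$$\Omega=\{z:|z_j|\le1\text{ and }Y_l(z)\in r+\mathcal Q\text{ for all }l\ne i\}.$$

Neither $\Omega$ nor $C_{ij}$ depends on $A_{ij}$. Expansion along row $i$ gives $\det J=C_{ij}(tA_{ij}+c)$, with $c$ independent of $A_{ij}$. So the integrand is $|C_{ij}|^2|tA_{ij}+c|^{2-\theta}$. Comparing $\mathcal Q$ with a disc of radius $r$ centred at the singularity gives
$$\mathbf E_{A_{ij}}|tA_{ij}+c|^{2-\theta}\le\frac{2\pi}{4-\theta}(tr)^{2-\theta}\le8\pi pr^{-4}.$$

Finally, $|C_{ij}|^2$ is the real Jacobian of the map $z\mapsto((Y_l(z))_{l\ne i},z_j)$. By Bézout's inequality, each point has at most $d^{p-1}$ nonsingular preimages. Hence
$$\int_\Omega|C_{ij}|^2\,dz\le d^{p-1}\pi r^{2p-2}.$$
Each entry therefore contributes at most $8\pi^2pr^{-6}d^{p-1}$. □

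**Lemma 15.** *Suppose that $\mathcal I<\infty$. Then $\mu=O(d^4\mathcal I)$ at every nonsingular zero. The $d^p$ zeros of $H(0,\cdot)$ continue along nonsingular paths whose endpoints are all the zeros of $H(1,\cdot)$. Path $i$ can be followed in $T_i$ steps, where*
$$\sum_iT_i^2\le\big(O(d^8)\,\mathcal I\big)^{4/\theta}.$$
*Each step iterates an explicit map with Lipschitz constant $1/4$.*

*Proof.* Put $\Lambda=5d^2$. For $t\in[0,1]$ and $\|z\|\le1+1/d$, the coefficient bounds give $\|\partial_tH\|\le\Lambda$. They also show that $J$ is $\Lambda$-Lipschitz there with respect to $|t-t'|+\|z-z'\|$.

Fix a nonsingular zero $(t,z)$ and put $\varrho=1/(32\Lambda\mu)$. Consider the region $|t'-t|\le\varrho^2$, $\|z'-z\|\le\varrho$, with $t'\in[0,1]$. There $J$ differs from $J(t,z)$ by at most $1/(16\mu)$, so $\mu$ changes by at most a factor $2$.

Let $\tilde J$ be the Jacobian at any point of this region. On the ball of radius $\varrho$ around $z$, the map
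$$z'\longmapsto z'-\tilde J^{-1}H(t',z')$$
has derivative of norm at most $2\mu/(8\mu)=1/4$. It moves $z$ by at most $2\mu\Lambda\varrho^2=\varrho/16$. So it has a unique fixed point in the ball, which depends continuously on $t'$ and continues the zero.

This piece of path shows that $\mathcal I\ge(\mu/2)^\theta\varrho^2\ge\mu/(2^{14}\Lambda^2)$. Hence $\mu=O(d^4\mathcal I)$, and every path extends to $t=1$.

The zeros at $t=0$ are given by $z_i^d=b_i$ and are nonsingular. Their paths never meet, by local uniqueness. The zero set of $H(1,\cdot)$ is a bounded complex variety, hence finite. By Bézout's inequality, it consists of exactly the $d^p$ endpoints.

To follow a path, estimate $\mu$ at the current approximation, advance $t$ by an amount between $\varrho^2/100$ and $\varrho^2$, and iterate the contraction. Every step except the last contributes $\Omega(\Lambda^{-2})$ to the integral of $\mu^2$ along the path. Since $\mu\ge1$, we get $T_i=O(d^4)\int\mu^2dt$. Jensen's inequality gives $T_i^{\theta/2}\le O(d^8)\int\mu^\theta dt$. Sum over the paths and use $\sum_iT_i^2\le(\sum_iT_i^{\theta/2})^{4/\theta}$. □

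### 4.4 The Candidate List

**Theorem 16 (A candidate list for the wells).** *Given the Fourier coefficients of a normalized $L$, a random choice of $p^{O(1)}$ bits defines $S\le2^{N+O(p\log\log p)}$ deterministic tasks. Each task outputs at most one point of $[0,1]^p$. For every $\varepsilon$-well $U$, the following both hold with probability at least $0.9$.*

*(i) Some task outputs $\alpha\in U$ with $L(\alpha)\le\min_UL+\varepsilon/2$.*

*(ii) The running times of the tasks satisfy $\sum_it_i^2\le2^{O(p)}S$.*

*Proof.* Choose $\beta$ as in Lemma 12. For each $I\subseteq[p]$, define $G:\mathbb R^p\to\mathbb R^p$ by
$$G_j(\alpha)=\frac{\partial_jL(\alpha)-\beta_j}{2W}\quad(j\in I),\qquad G_j(\alpha)=\sin\pi\alpha_j\quad(j\notin I).$$
Its components are normalized.

Suppose that the event of Lemma 12 holds, and take $\alpha^*$ and $I$ from that lemma. Then $G(\alpha^*)=0$. The matrix $G'(\alpha^*)$ is block triangular with bounded entries. One diagonal block is the Hessian on $I$ divided by $2W$, and the other is diagonal with entries $\pm\pi$. Hence $\|G'(\alpha^*)^{-1}\|\le p^{O(1)}/\varepsilon$. Since $\ell\ge\log p$, we can fix in advance an integer $\lambda=O(\ell)$ such that
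$$\|G'(\alpha^*)^{-1}\|\le2^\lambda,\qquad8Wp/\varepsilon\le2^\lambda.$$

Put $\sigma=\frac14\sqrt{\ell/p}$. Shift the grid $2\sigma\mathbb Z^p$ uniformly at random, and call its points in $[-\sigma,1+\sigma]^p$ *centres*. There are at most $(5\sqrt{p/\ell})^p$ of them. Choose $D=O(\ell)$ with $p2^{-D}e^{2+W^2\ell}\le2^{-6\lambda}/100$, and set
$$B=\sum_{i=0}^D\frac{(Wp)^i}{i!},\qquad d=D+6\lambda+\lceil\log(20pB)\rceil,\qquad r=2^{-d}.$$
Since $B\le\min\{e^{Wp},e(Wp)^D\}$, we have both $d=O(p)$ and $d=O(\ell\log p)$.

Choose $A$ and $b$ once, as in Section 4.3. For each set $I$ and centre $c$, let $P$ be the Taylor polynomial of $G$ of degree $D$ at $c$, and put $F(z)=P(c+z)/(4B)$. By Bernstein's inequality, $F$ satisfies the assumptions of Section 4.3.

A *task* consists of $I$, $c$ and a zero of the corresponding $H(0,\cdot)$. It follows that zero to its endpoint $z$ and outputs $\operatorname{Re}(c+z)$, clipped to the cube. The number of tasks is at most
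$$2^p\big(5\sqrt{p/\ell}\big)^pd^p\le(p\ell)^{p/2}\,O(\log p)^p.$$

*Running time.* By Lemma 14 and Markov's inequality, the sum of $\mathcal I$ over all the systems is at most $2^{O(p)}S$ with probability at least $0.99$. Note that $4/\theta=1+1/(4p-1)$ and $S=p^{O(p)}$. Lemma 15 therefore gives $\sum_iT_i^2\le2^{O(p)}S$ over all tasks.

It also gives $\mu\le p^{O(p)}$ on every path. So all radii and step lengths are at least $p^{-O(p)}$, and the contractions tolerate evaluation errors of $2^{-p^2}$. Thus $O(p^2)$ bits of each real number suffice, including the random ones. Each $F$ has $2^{O(p)}$ coefficients, and each coefficient is a sum of $2^{O(p)}$ terms. A step therefore costs $2^{O(p)}$ bit operations, which proves (ii).

*Correctness.* Take $\alpha^*$ and $I$ as above, and let $c$ be the centre nearest to $\alpha^*$. Given $\beta$, the difference $c-\alpha^*$ is uniform in $[-\sigma,\sigma]^p$. Put $\rho=2^{-4\lambda}$. By Lemma 13 and Markov's inequality, with probability at least $0.99$,
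$$\|P(\alpha^*+u)-G(\alpha^*+u)\|\le2^{-6\lambda}\qquad\text{for all }u\in\mathbb C^p\text{ with }\|u\|\le\rho.$$
For these $u$, Bernstein's inequality gives
$$\|G(\alpha^*+u)-G'(\alpha^*)u\|\le(Wp\rho)^2\le2^{-6\lambda}.$$
The point $z=\alpha^*-c+u$ has norm at most $1/2$, so
$$4B\,|z_j^d+(Az)_j-b_j|\le20Bpr\le2^{-6\lambda}.$$
Adding the three estimates, we obtain
$$4B\,H(1,\alpha^*-c+u)=G'(\alpha^*)u+E(u),\qquad\|E(u)\|\le3\cdot2^{-6\lambda}.$$

The continuous map $u\mapsto-G'(\alpha^*)^{-1}E(u)$ sends the ball of radius $\rho$ into itself. By Brouwer's theorem, $H(1,\cdot)$ has a zero within $\rho$ of $\alpha^*-c$. By Lemma 15, some task reaches it.

The output of that task lies within $2\rho\le\varepsilon/(4Wp)$ of $\alpha^*$. On the segment between the two points, $L\le\min_UL+\varepsilon/2$. So the segment lies in $U$, which proves (i). The three events used hold together with probability at least $0.97$. □

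## 5 Proof of the Main Theorem

*Proof of Theorem 1(a).* As in [SVKL26], we first interpolate the loss. It has width $2M$ and takes values in $[0,4]$. One example $(x,y)$ and two independent runs with outcomes $o_1,o_2$ give the bounded unbiased estimate $(o_1-y)(o_2-y)$ of $L(\alpha)$.

Estimate $L$ on the uniform grid of $(4M+1)^p$ points in $[0,2)^p$, each value to accuracy $\varepsilon/(8(4M+1)^p)$. By Hoeffding's inequality, $2^{O(p)}$ examples and runs achieve this with probability at least $0.99$. The discrete Fourier transform then gives a real $\tilde L$ of width $2M$ with $|\tilde L-L|\le\varepsilon/8$ everywhere.

Apply Theorem 16 to $\tilde L/5$, with $\ell+3$ in place of $\ell$ and with $U$ the whole cube. Some task outputs a point that is $\varepsilon/3$-optimal for $\tilde L$. The classical algorithm runs all the tasks and returns the best output. Its time is bounded using $\sum_it_i\le\sum_it_i^2$, and it stops if that bound is exceeded.

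For the quantum algorithm, try each multiple of $\varepsilon/8$ in $[-5,5]$ as a threshold. Use variable-time search, repeated $O(p)$ times, to look for a task whose output has value below it. Return the best point found. Each step of a task is a Boolean circuit of size $2^{O(p)}$, so tasks can be run reversibly with overhead $2^{O(p)}$. The total time is $2^{O(p)}\sqrt S$.

In both cases the excess loss is at most $\varepsilon/3+\varepsilon/8+2\varepsilon/8$, plus a negligible evaluation error. This is less than $\varepsilon$. □

*Proof of Theorem 1(b).* An $\varepsilon$-well of $L$ is an $\varepsilon/8$-well of $L/5$. Theorem 16 gives a list of at most $2^{N+O(p\log\log p)}$ points that meets any given well with probability at least $0.9$. Disjoint wells need distinct points, so taking expectations proves the upper bound.

For the lower bound, fix an admissible $a^0$ and apply Theorem 11 to $Q(a)=\#\{v:a_v\ne a_v^0\}$, with $m=|V|$. For each admissible $a$, let $U_a$ be the component of $\{\Psi<m+1\}$ in the cube that contains the point from Theorem 11(i). Its depth for $L$ is at least $1/\Gamma\ge\varepsilon$.

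The vector decoded in Theorem 11(ii) is locally constant, so the wells $U_a$ are disjoint. If $a\ne a^0$, then $\Psi\ge1/2$ on $U_a$, whereas $\min\Psi\le0$. Since $1/(2\Gamma)>\varepsilon$, such a well contains no $\varepsilon$-optimal point. By (1) and (2), their number is at least $e^{-p}R^{|V|}-1\ge2^{N-O(p\log\log p)}$. □

*Proof of Theorem 1(c).* Suppose first that the clauses have width at most $k$. By (1), we can assign at most $\lfloor\log R\rfloor$ variables to each $v\in V$ and thereby place them all.

We use a random shift to meet the admissibility condition, in the manner of [LMS18]. Choose $a'\in\mathbb Z_R^V$ uniformly. Given $a$, read the variables at $v$ from the lowest binary digits of $(a_v+a_v')\bmod R$. The number $Q(a)$ of violated clauses has the form required by Theorem 11. By (2), a fixed optimal assignment is represented by an admissible $a$ with probability at least $e^{-p}$.

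Suppose that this happens. Round the distribution from Theorem 11 to $O(p)$ bits, changing the loss by at most $\varepsilon$, and call the oracle. A successful call returns $\alpha$ with
$$\Psi(\alpha)\le\min Q+3\Gamma\varepsilon<\min Q+\tfrac12.$$
By Theorem 11(ii), rounding $\alpha|_V$ gives $a$ with $Q(a)<\min Q+1$. So $a$ encodes an optimal assignment. Repeat with $O(e^p)$ independent shifts and keep the best assignment.

For arbitrary width we use Schuler's branching [Sch05]. Take a clause with more than $k$ literals. In one branch, truncate it to its first $k$ literals. In the other, set those literals to false. The formula is satisfiable exactly when some branch is. A path of the branching tree for $m$ clauses has at most $m$ steps of the first kind and $N/k$ of the second. So there are at most $(m+1)^{N/k}=2^{O(p)}$ leaves, each of width at most $k$. Apply the first case to every leaf. □

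*Proof of Corollary 2.* Take $\ell=p$, so that $\varepsilon=1/n$ and $2^N=n^{\log\log n}$. The upper bound is Theorem 1(a).

For the converse, we replace the oracle call in the preceding proof by a noiseless learning problem. Prepare an index register in the state $\sum_i\sqrt{\gamma_i/\Gamma}\,|i\rangle$ and the first qubit in $|+\rangle$. Conjugate the $j$-th rotation by an $X$ gate controlled on $(s_i)_j=-1$. Finish with $R_Z(-\vartheta_i)$, controlled on $i$, and a Hadamard gate. By (3), the output is
$$1-L(\alpha)=1-\tau-\Psi(\alpha)/\Gamma.$$
The fixed gates act on $o(p)$ qubits, so they can be compiled to accuracy $2^{-2p}$ with $2^{o(p)}$ gates [NC10]. This gives one input $x\in\{0,1\}^n$ such that $f_\alpha(x)$ is within $\varepsilon$ of that expression for all $\alpha$.

Let $y$ be a rational number within $\varepsilon$ of $1-\tau-1/(8\Gamma)$. Suppose that some admissible $a$ has $Q(a)=0$. By Theorem 11(i), $f_\alpha(x)>y$ at some point of the cube. By Theorem 11(ii), $f_\alpha(x)<y$ whenever $\alpha_v=1/(2R)$ for some $v\in V$. By continuity, some concept of $\mathcal C_n$ takes exactly the value $y$ at $x$.

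Thus the point mass at $(x,y)$ is a noiseless instance. A successful proper learner returns $\alpha$ with $|f_\alpha(x)-y|\le\sqrt\varepsilon$. Then
$$\Psi(\alpha)\le\tfrac18+\Gamma(\sqrt\varepsilon+2\varepsilon)<\tfrac12,$$
and $\alpha$ decodes to a satisfying assignment. We stop each call at its time bound and verify its answer, so calls on other instances do no harm.

Given $\nu$ variables, choose the least $p$ with $p\log p-Cp\log\log p\ge\nu$. Then $N=(1+o(1))\nu$ and $p=O(\nu/\log\nu)$. The reduction makes $2^{O(p)}$ calls, which gives both time bounds. □

## 6 Conclusion

For constant frequency width and $\log^5p\le\ell\le p$, training to accuracy $2^{-\ell}$ behaves in the worst case like a search over $\frac p2\log(p\ell)$ bits. This quantity gives the number of wells, the running time of a global algorithm, and the number of Boolean variables that one qubit can be made to optimize. At small $\varepsilon$, the algorithm is far faster than enumerating any cover.

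For the question of Barthe et al., the factor $\log\log n$ in the exponent persists for every learner that outputs parameters at accuracy $1/n$, unless CNF satisfiability with polynomially many clauses has a quantum algorithm that is subexponential in the number of variables. Under that condition, their polynomial running time depends on the learner being improper.

Our lower bounds require $\ell\ge\log^5p$, and they leave the training time at constant accuracy open. They also use specially constructed data. It would be useful to know which assumptions on the data distribution allow training in time $2^{O(p)}$.
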